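# Certifying quantum states from four Wigner points: the optimal trade-off between points and shots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Displaced-parity experiments estimate the Wigner function at finitely many points, each from finitely many shots. Existing guarantees typically assume a truncated or sparse state, or draw a new point for every shot. Here we determine how many shots are needed to certify a pure state of $m$ modes from a fixed set of $\mathcal N$ points, knowing only that the prepared state has mean photon number at most $\bar n$. If $\mathcal N\le 2m+1$, or if the points lie on a regular grid, no number of shots excludes a sufficiently small infidelity $\epsilon$. If $\mathcal N\ge 2m+2$, every finite-energy target and every point set require at least order
$$\epsilon^{-2}(\bar n/\epsilon)^{4m/(\mathcal N-2m-1)}$$
shots, and we construct targets and point sets that attain this bound. In particular, the least number of Wigner values that can single out a one-mode state among all states is exactly four, and the optimal cost of four-point certification is $\Theta(\bar n^4/\epsilon^6)$. We also show that every superposition of $s$ Fock states of equal parity is a limit of states determined by $O(s^2)$ points, whatever its photon number.

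## I. Introduction

In circuit quantum electrodynamics and trapped-ion experiments, a bosonic state is commonly characterized by displacing it and measuring its photon parity. The mean outcome gives the Wigner function at one phase-space point [1]. Such an experiment spends two resources: distinct points and repeated shots.

Tang *et al.* [2] recently showed that prior structure can greatly reduce the first resource. For states supported on $s$ Fock levels below a cutoff $d$, they achieve a fixed mean squared prediction error with $O(s^4\log d)$ random points. They also reconstruct experimental states from a coarse grid. An experimenter who then wants to confirm the state cannot assume the model under test. The same few points have to exclude every other state of plausible energy. This leads to our question: *how few Wigner points can certify a state, and what does each point save in shots?*

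The closest sample-complexity results allow unlimited points. Fawzi, Oufkir and Salzmann [3] showed that $\Theta(\epsilon^{-2})$ shots estimate the fidelity with a fixed Gaussian or Fock state, using a fresh random point for each shot. For a fixed scan in finite dimension, Xu [4] identified the optimal stability constant as the spectral gap of a witness. Without a cutoff the problem changes character, since our lower bound rules out any gapped witness built from finitely many points.

Here we answer the question for any number of modes and points. The lower bound comes from weak kicks that send a small part of the state far away while barely changing the data. The matching upper bound uses points whose relative coordinates are badly approximable by rationals. They define a gapless quasi-periodic Hamiltonian, and we prove that it has a unique normalizable ground state.

Sec. II fixes notation and Sec. III defines the task. Sec. IV states the results, Sec. V discusses their scope, and Sec. VI concludes. Related work and all proofs are in the Appendix.

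## II. Wigner functions and displaced parity

Consider $m$ modes with Hilbert space $\mathcal H$, total photon number $\hat n$ and parity $\Pi=(-1)^{\hat n}$. For $\beta,\mu\in\mathbb C^m$, put
$$X_\beta=-\mathrm i\sum_i(\beta_i\hat a_i^\dagger-\beta_i^*\hat a_i),\qquad D(\beta)=e^{\mathrm iX_\beta},\qquad \omega(\beta,\mu)=2\operatorname{Im}\sum_i\beta_i\mu_i^*.$$
These operators satisfy
$$D(\mu)^\dagger X_\beta D(\mu)=X_\beta+\omega(\beta,\mu),\qquad D(\beta)D(\mu)=e^{\mathrm i\omega(\beta,\mu)/2}D(\beta+\mu),\qquad \Pi X_\beta\Pi=-X_\beta.\tag{1}$$
The Wigner function of a state $\rho$ is
$$W_\rho(\alpha)=(2/\pi)^m\operatorname{tr}(\rho\,\Pi_\alpha),\qquad \Pi_\alpha=D(\alpha)\Pi D(-\alpha)=D(2\alpha)\Pi.\tag{2}$$
A *shot* at $\alpha$ measures the $\pm1$-valued observable $\Pi_\alpha$ on one copy of $\rho$.

We use two standard facts. For $\beta\ne0$, the spectrum of $X_\beta$ is purely absolutely continuous. The characteristic function $\operatorname{tr}(\rho D(\beta))$ is continuous and vanishes at infinity.

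## III. An overview of the certification task

Let $\Gamma\subset\mathbb C^m$ consist of $\mathcal N$ points. We say that $\Gamma$ *determines* a state if no other density operator on $\mathcal H$ has the same Wigner values on $\Gamma$. This notion involves no bound on rank or energy.

For finite data, fix a pure target $\psi$ with finite mean photon number $n_\psi$. A *certification protocol* takes shots at points of $\Gamma$, possibly chosen adaptively, on independent copies of an unknown state $\rho$. With probability at least $2/3$, it must

- accept if $\rho=|\psi\rangle\langle\psi|$;
- reject if $\operatorname{tr}(\rho\hat n)\le\bar n$ and $\langle\psi|\rho|\psi\rangle\le1-\epsilon$.

Let $\mathsf M(\psi,\Gamma;\epsilon,\bar n)$ be the least total number of shots of such a protocol. We hold $\psi$ and $\Gamma$ fixed, and the constants in the theorems may depend on them.

## IV. Certification from a fixed set of points

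### A. A lower bound for all targets and all point sets

The first theorem is proved in Appendix B.

**Theorem 1.** *For every $\psi$ and $\Gamma$ as above, there are $c,\epsilon_0>0$ such that the following hold for $0<\epsilon\le\epsilon_0$ and $\bar n\ge n_\psi+1$.*

*(a) If $\mathcal N\le2m+1$, or if $\Gamma$ lies in a translate of a lattice, then $\mathsf M=\infty$. Such a set determines no state, pure or mixed.*

*(b) If $\mathcal N\ge2m+2$, then*
$$\mathsf M\ge c\,\epsilon^{-2}(\bar n/\epsilon)^{4m/(\mathcal N-2m-1)}.\tag{3}$$

### B. Optimal point sets

Theorem 1 suggests keeping the points as far from every lattice as possible. Choose a real basis $\beta_1,\dots,\beta_{2m}$ of $\mathbb C^m$, and add $p\ge1$ vectors
$$\beta_{2m+i}=\sum_{j=1}^{2m}\Xi_{ij}\beta_j,\qquad i=1,\dots,p.$$
The real matrix $\Xi$ is *$\tau$-Diophantine* if, for some $c>0$,
$$\operatorname{dist}(\Xi k,\mathbb Z^p)\ge c|k|^{-\tau}\qquad\text{for all }k\in\mathbb Z^{2m}\setminus\{0\},\tag{4}$$
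where $|k|=\max_j|k_j|$. By the Borel–Cantelli lemma, almost every $\Xi$ satisfies (4) for every $\tau>2m/p$. Matrices satisfying (4) with $\tau=2m/p$ exist in every size [5].

**Theorem 2.** *Let $\Xi$ be $\tau$-Diophantine. For every sufficiently small $h>0$, the set*
$$\Gamma_h=\{0\}\cup\{h\beta_j/2:1\le j\le2m+p\}$$
*determines a pure state $\psi_h$ of finite energy. For all $0<\epsilon\le1$ and $\bar n\ge1$,*
$$\mathsf M(\psi_h,\Gamma_h;\epsilon,\bar n)\le C\,\epsilon^{-2}(\bar n/\epsilon)^{2\tau}.\tag{5}$$
*As $h\to0$, $\psi_h$ converges to the Gaussian ground state of $\sum_{j\le2m}X_{\beta_j}^2$.*

The proof is in Appendix C. With $p=\mathcal N-2m-1$ and $\tau=2m/p$, the bounds (3) and (5) agree up to a constant factor. Thus the minimal number of points is $2m+2$, and (3) is sharp for every $\mathcal N\ge 2m+2$.

For an explicit one-mode example, take
$$\Gamma_h=\tfrac h2\{0,\ 1,\ \mathrm i,\ 2^{1/3}+2^{2/3}\mathrm i\}.$$
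Condition (4) holds with $\tau=2$, because nonzero elements of $\mathbb Z[2^{1/3}]$ have nonzero integer norm. For small $h$, these four points determine a state close to the vacuum and certify it with $\Theta(\bar n^4/\epsilon^6)$ shots. Further points lower the cost as follows.

| Points (one mode) | Optimal number of shots |
|---|---|
| $\le3$ | impossible |
| $4$ | $\Theta(\bar n^4/\epsilon^6)$ |
| $5$ | $\Theta(\bar n^2/\epsilon^4)$ |
| $7$ | $\Theta(\bar n/\epsilon^3)$ |

The mechanism is as follows. An extremal Wigner value at the origin fixes the parity. The other points then measure the operators $\cos hX_{\beta_j}$. The first $2m$ cosines form a Hamiltonian with identical phase-space wells labelled by $k\in\mathbb Z^{2m}$. The remaining cosines raise well $k$ by about $\operatorname{dist}(\Xi k,\mathbb Z^p)^2$. These shifts accumulate at zero, but only polynomially fast, whereas tunnelling decays exponentially in $|k|$. The ground state therefore stays localized around the central well.

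### C. States with sparse Fock support

The construction also reaches strongly non-Gaussian states. The next theorem applies, for example, to Fock states and to the binomial code words studied in Ref. [2].

**Theorem 3.** *Let $m=1$, and let $\phi$ be a normalized superposition of $s$ Fock states of equal parity. For every $\delta>0$ and $p\ge1$, there are a pure finite-energy state $\psi$ with $\|\psi-\phi\|\le\delta$ and a set $\Gamma$ of at most $5s^2+2s+p$ points that determines it. Moreover, $\mathsf M\le C\epsilon^{-2}(\bar n/\epsilon)^{4/p}$ for $0<\epsilon\le1$ and $\bar n\ge1$.*

The number of points depends neither on $\delta$ nor on the photon numbers in $\phi$. Every Fock state, for instance, is a limit of states determined by eight Wigner values.

## V. Discussions

*Prediction and certification.* The theorems of Ref. [2] control the mean squared error of the Wigner function within a model. Ours control fidelity against all states of bounded mean energy, so the two are compatible. For certification, the arithmetic of the points matters: four well-chosen points can determine a state, while a regular grid of any size cannot.

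*Fixed points.* Theorem 1 describes a point set that stays fixed as $\bar n/\epsilon$ grows. It does not apply to a scan that is redesigned for each $\epsilon$ and $\bar n$.

*Limitations.* We do not compute how small $h$ must be, and the constant in (5) depends on $h$. The states in Theorems 2 and 3 have definite parity. They approximate the Gaussian or sparse targets, and we do not claim that those targets are themselves determined. The count in Theorem 3 is not claimed to be optimal.

## VI. Conclusions

We have found the exact threshold $2m+2$ for determining a state from Wigner values, and the optimal shot cost of certification at and above that threshold. The same Diophantine exponent governs the obstruction and the construction. Natural next steps are to obtain explicit constants and to decide whether targets without a parity symmetry can attain the same rates.

## VII. Appendix

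Appendix A reviews related work and Appendix B proves Theorem 1. Appendix C establishes a ground-state proposition through four lemmas and then derives Theorems 2 and 3.

### A. Related works

Determination among all states has been studied in finite dimension [6]. Certification through a parent Hamiltonian is a standard idea, used with homodyne data in Ref. [7]. Few-point Wigner witnesses are known for stellar rank [8]. Xu [4] exhibits a unitary symmetry of two-mode scans confined to a real plane, and Theorem 1(a) uses a periodic symmetry in the same spirit.

The eigenvalue equation for $\psi_h$ is a linear dependence among finitely many displaced copies of one vector. Heil, Ramanathan and Topiwala [9] conjectured that no such dependence exists, and Linnell [10] proved this for lattices. The conjecture was disproved by Faulhuber, Petersen, van Velthoven and Voigtlaender [11], and four-term counterexamples followed [12, 13]. Those examples are eigenvectors of non-self-adjoint operators. Our argument needs an extremal eigenvector of a self-adjoint operator, together with a quantitative bound, and it does not use their results.

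The method has classical ingredients. The decomposition into wells follows the semiclassical picture of Harper's operator [14]. We use the Birman–Schwinger principle and the Combes–Thomas conjugation [15]. Lemma 5 is a Kolmogorov–Arnold–Moser iteration in the tradition of Refs. [16–18]. Its use of the spectral edge to control a constant term parallels the use of the rotation number in Ref. [17]. We prove the versions needed here.

### B. Proof of Theorem 1

Fix $\alpha_0\in\Gamma$ and $\mu\ne0$. Put $X=X_\mu-\omega(\mu,\alpha_0)$ and $\vartheta_\alpha=2\omega(\mu,\alpha-\alpha_0)$. By (1) and (2),
$$\Pi_\alpha X\Pi_\alpha=\vartheta_\alpha-X.\tag{6}$$

**Lemma 1.** *For $0<\lambda\le1$, let $\rho$ be the equal mixture of the two states $e^{\pm\mathrm i\lambda\cos X}\psi$. Then*
$$\begin{aligned}
|\operatorname{tr}(\rho\Pi_\alpha)-\langle\psi|\Pi_\alpha|\psi\rangle|&\le\tfrac12\lambda^2\operatorname{dist}(\vartheta_\alpha,2\pi\mathbb Z)^2,\\
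\operatorname{tr}(\rho\hat n)&\le n_\psi+\lambda^2|\mu|^2,\\
1-\langle\psi|\rho|\psi\rangle&\ge4\pi^{-2}\lambda^2\operatorname{Var}_\psi(\cos X).
\end{aligned}$$

*Proof.* By (6), the average of the two conjugates of $\Pi_\alpha$ is
$$\cos\!\big(\lambda[\cos(X-\vartheta_\alpha)-\cos X]\big)\,\Pi_\alpha.$$
This gives the first bound. The two conjugates of $\hat a_i$ are $\hat a_i\mp\lambda\mu_i\sin X$. The cross terms in the photon number cancel on averaging, which gives the second bound.

Finally, the infidelity equals $\mathbb E[1-\cos\lambda(x-x')]$, where $x,x'$ are independent outcomes of measuring $\cos X$ on $\psi$. Apply $1-\cos t\ge2t^2/\pi^2$ for $|t|\le\pi$. ∎

The variance in Lemma 1 is positive and continuous for $\mu\ne0$, and it tends to $1/2$ as $|\mu|\to\infty$. It is therefore bounded below outside any neighbourhood of $\mu=0$. There, the choice $\lambda^2=C\epsilon$ gives infidelity at least $\epsilon$.

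*Proof of (a).* The differences $\alpha-\alpha_0$ lie in a proper real subspace or in a lattice. In either case some $\mu\ne0$ has $\vartheta_\alpha\in2\pi\mathbb Z$ for all $\alpha\in\Gamma$. For small $\epsilon$, Lemma 1 gives a state that must be rejected and has exactly the data of $\psi$. Hence $\mathsf M=\infty$.

For this $\mu$, the operator $\cos X$ commutes with every $\Pi_\alpha$, $\alpha\in\Gamma$. A state determined by $\Gamma$ would commute with all $e^{\mathrm i\lambda\cos X}$. Then $\cos X$ would preserve a nonzero finite-dimensional eigenspace of that state. This is impossible, because $\cos X$ has no eigenvectors. ∎

*Proof of (b).* The product of two distinct displaced parities is a nontrivial displacement up to a phase, and has no eigenvectors. So at most one point of $\Gamma$ has a deterministic outcome on $\psi$. Choose that point as $\alpha_0$ if it exists.

If the differences $\alpha-\alpha_0$ do not span $\mathbb C^m$ over $\mathbb R$, the argument for (a) applies. Otherwise choose $\alpha_1,\dots,\alpha_{2m}$ whose differences from $\alpha_0$ form a basis. For $k\in\mathbb Z^{2m}$, define $\mu$ by $\vartheta_{\alpha_j}=2\pi k_j$, so that $|\mu|\asymp|k|$. The remaining $p=\mathcal N-2m-1$ angles have the form $2\pi\Xi k$ for a fixed real matrix $\Xi$.

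For every $R\ge1$, Dirichlet's approximation theorem provides $k$ with
$$0<|k|\le R,\qquad \operatorname{dist}(\Xi k,\mathbb Z^p)\le CR^{-2m/p}.$$
Take $\lambda^2=C\epsilon$ and $R^2=c\bar n/\epsilon$. Since $\bar n-n_\psi\ge\bar n/(n_\psi+1)$, the state $\rho$ of Lemma 1 obeys the energy bound when $c$ is small. We then choose $\epsilon_0$ so that $R\ge1$ and $\lambda\le1$. The state $\rho$ must be rejected, yet its parity expectations differ from those of $\psi$ by at most
$$\eta=C\epsilon(\epsilon/\bar n)^{2m/p}.$$

At $\alpha_0$ the two outcome distributions coincide. At the other points the target probabilities lie strictly between $0$ and $1$, so each shot has relative entropy at most $C\eta^2$. By the chain rule, the transcript of any adaptive protocol has relative entropy at most $C\mathsf M\eta^2$. Pinsker's inequality requires this to be at least $2/9$, which proves (3). ∎

### C. Proof of Theorems 2 and 3

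#### 1. A ground-state proposition

Let $\Xi$ satisfy (4). Write $X_j=X_{\beta_j}$, and set
$$\hat q=\sum_{j\le2m}X_j^2,\qquad A=h^{-2}\sum_{j\le2m}(2-2\cos hX_j).$$
Let $P$ be a nonconstant real polynomial with positive leading coefficient. Let $Y=\sum_ly_l\cos X_{\gamma_l}$ be a finite real combination of cosines. Obtain $Y_h$ by moving each $\gamma_l$ by $O(h)$ to a point of the lattice $h\sum_{j\le2m}\mathbb Z\beta_j$. For $\theta\in\mathbb R^p$, define
$$K=P(\hat q)+Y,\qquad K_h=P(A)+Y_h,\qquad H(\theta)=K_h+\sum_{i=1}^p\big[2-2\cos(hX_{2m+i}+\theta_i)\big].$$
Put $H=H(0)$ and $E=\inf\operatorname{spec}H$. The operator $K$ is bounded below and has compact resolvent.

**Proposition 1.** *Suppose that the lowest eigenvalue of $K$ is simple, with unit eigenvector $w$. For small $h$, $E$ is a simple eigenvalue of $H$. Its unit eigenvector $\psi_h$ has definite parity and finite energy, and $\psi_h\to w$ for a suitable choice of phase. For all $u\ge1$, as quadratic forms,*
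$$1-|\psi_h\rangle\langle\psi_h|\le C\big[u^\tau(H-E)+u^{-1}(1+\hat n)\big].\tag{7}$$

Until the proposition is proved, constants are independent of $h$, and $o(1)$ refers to norm convergence as $h\to0$.

By Williamson's theorem we may assume $\hat q=\sum_i\nu_i(\hat n_i+\frac12)$ with $\nu_i>0$. The required Gaussian unitary commutes with $\Pi$, leaves $\Xi$ unchanged, and changes the form $1+\hat n$ by bounded factors. After adding a constant to $P$, we also have
$$Kw=0,\qquad K\ge g(1-|w\rangle\langle w|)\quad\text{for some }0<g\le1.$$
The vector $w$ has definite parity because its eigenvalue is simple. Since $Y$ preserves the domain of each power of $\hat n$, the equation $P(\hat q)w=-Yw$ puts $w$ in all these domains. Let $w_h$ be its projection onto the states with at most $1/h$ photons.

For $k\in\mathbb Z^{2m}$, define $\mu_k$ by $\omega(\beta_j,\mu_k)=2\pi k_j$ for $j\le2m$. Set $T_k=D(\mu_k/h)$ and $\theta_k=2\pi\Xi k$. By (1), $T_k$ commutes with $A$ and $Y_h$, and
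$$T_k^\dagger H(\theta)T_k=H(\theta+\theta_k),\qquad \Pi H(\theta)\Pi=H(-\theta).\tag{8}$$

#### 2. Lemmas on the lattice of wells

Call an $h$-dependent operator $V:\mathcal K\to\mathcal H$ *tame* if $\sup_h\|(1+\hat n)^NV\|<\infty$ for every $N$. Vectors are included by taking $\mathcal K=\mathbb C$. With $\mathbf e_k$ the standard basis of $\ell^2=\ell^2(\mathbb Z^{2m})$, define
$$S[V]:\ell^2\otimes\mathcal K\to\mathcal H,\qquad S[V](\mathbf e_k\otimes x)=T_kVx.$$

**Lemma 2.** *If $V$ and $V'$ are tame, then $S[V]^\dagger S[V']=1\otimes V^\dagger V'+O(h)$.*

*Proof.* Iterating $[\hat a_i,D(\mu)]=\mu_iD(\mu)$ gives $\|V^\dagger D(\mu)V'\|\le C_N|\mu|^{-N}$ for every $N$. The $(k,l)$ block with $k\ne l$ therefore has norm at most $C(h/|k-l|)^{2m+1}$. The Schur test finishes the proof. ∎

We will also use the identity
$$h^{-2}(2-2\cos hX_j)=X_j^2\int_{-1}^1(1-|t|)e^{\mathrm ithX_j}\,dt.$$
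Displacements of bounded amplitude preserve tameness, and hence so do $A$ and $Y_h$. The identity also shows that if $V_h\to V$ in all the norms $\|(1+\hat n)^N\cdot\|$, then $AV_h\to\hat qV$ in these norms. Likewise $Y_hV_h\to YV$. In particular, $K_hw_h\to0$.

From now on, $S=S[w_h]$.

**Lemma 3.** *For $\kappa\in\{0,1\}$, we have $K_h+\kappa SS^\dagger\ge\kappa g-o(1)$.*

*Proof. Step 1: a lower bound for $A$.* Let $\nu_*=\frac12\sum_i\nu_i=\sum_{j\le2m}|\beta_j|^2$, and fix $L>\nu_*$. We claim that
$$A+\sum_kT_k(L-\hat q)_+T_k^\dagger\ge L-o(1).\tag{9}$$

Use the positive map $\operatorname{Op}(f)=\pi^{-m}\int f(\alpha)|\alpha\rangle\langle\alpha|\,d^{2m}\alpha$ and the functions
$$q(\alpha)=\sum_{j\le2m}\omega(\beta_j,\alpha)^2=\sum_i\nu_i|\alpha_i|^2,\qquad \tilde q(\alpha)=h^{-2}\sum_{j\le2m}\big[2-2\cos h\omega(\beta_j,\alpha)\big].$$
Since $\cos hX_j=e^{h^2|\beta_j|^2/2}\operatorname{Op}(\cos h\omega(\beta_j,\cdot))$, we have $A\ge\operatorname{Op}(\tilde q)-\nu_*-o(1)$.

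On the period cell $\max_j|h\omega(\beta_j,\alpha)|\le\pi$, both $\tilde q\ge4q/\pi^2$ and $\tilde q\ge q-h^2q^2/12$ hold. For fixed $L'$, this gives $\tilde q\ge L'-(L'-q)_+-o(1)$ uniformly on the cell. By periodicity, the left side of (9) is at least
$$L'-\nu_*-\sum_kT_kZT_k^\dagger-o(1),\qquad Z=\operatorname{Op}((L'-q)_+)-(L-\hat q)_+.\tag{10}$$

The operator $\operatorname{Op}(\min(q,L'))$ is diagonal in the Fock basis. Its entry at $(n_1,\dots,n_m)$ is $\mathbb E\min(\sum_i\nu_i\zeta_i,L')$, where the $\zeta_i$ are independent gamma variables of shape $n_i+1$. These entries increase with each $n_i$. As $L'\to\infty$, they increase to the entries of $\hat q+\nu_*$.

Given $\delta>0$, choose $L'\ge L+\nu_*$ so that this convergence is within $\delta$ on the finitely many Fock states with $\hat q\le L+\max_i\nu_i$. Monotonicity handles all other Fock states, and we obtain
$$L'-Z=\operatorname{Op}(\min(q,L'))+(L-\hat q)_+\ge L+\nu_*-\delta.$$
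The entries of $Z$ decay faster than any power of the photon number, so $Z_+^{1/2}$ is tame. Lemma 2 gives
$$\sum_kT_kZT_k^\dagger\le\|S[Z_+^{1/2}]\|^2\le L'-L-\nu_*+\delta+o(1).$$
Inserting this in (10) proves (9), since $\delta$ is arbitrary.

*Step 2: a lower bound for $P(A)$.* Let $Q$ be the inclusion of the finite-dimensional spectral subspace $\{\hat q\le L\}$ into $\mathcal H$. By Lemma 2, the isometry $I$ in the polar decomposition of $S[Q]$ satisfies $I=S[Q](1+o(1))$. Since $AS[Q]=S[AQ]$, we also have $AI=I(1\otimes\hat q)+o(1)$. Thus, with $I_\perp=1-II^\dagger$,
$$A=I(1\otimes\hat q)I^\dagger+I_\perp AI_\perp+o(1).$$
By (9), the second block is at least $L-o(1)$ on the range of $I_\perp$.

Take $L$ so large that $P$ increases on $[L,\infty)$. The function $P(\min(t,L))$ is at most $P(t)$. On $[0,\infty)$ it is a uniform limit of polynomials in $(1+t)^{-1}$, so applying it preserves the $o(1)$ error above. Hence
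$$P(A)\ge I(1\otimes P(\hat q))I^\dagger+P(L)I_\perp-o(1).\tag{11}$$

*Step 3: the bounded terms.* For small $h$, the operator $Y'=Y_h+\kappa SS^\dagger$ has norm at most $y_*=\sum_l|y_l|+2$. By Lemma 2,
$$I^\dagger Y'I=1\otimes Q^\dagger(Y+\kappa|w\rangle\langle w|)Q+o(1).$$
The Cauchy–Schwarz inequality gives
$$Y'\ge I(I^\dagger Y'I-\delta)I^\dagger-(y_*+y_*^2/\delta)I_\perp.$$
Add this to (11), choosing $L$ with $P(L)\ge1+y_*+y_*^2/\delta$. Since $K+\kappa|w\rangle\langle w|\ge\kappa g$, the sum is at least $\kappa g-\delta-o(1)$. As $\delta$ is arbitrary, the lemma follows. ∎

#### 3. Reduction to a quasi-periodic matrix

By (1), $T_kT_l=e^{\mathrm i\chi(k,l)}T_{k+l}$ for an antisymmetric bilinear form $\chi$. Define unitaries on $\ell^2$ by
$$t_k\mathbf e_l=e^{\mathrm i\chi(k,l)}\mathbf e_{k+l},\qquad J\mathbf e_l=\mathbf e_{-l}.$$
Then $T_kS=St_k$ and $\Pi S=\pm SJ$, where the sign is the parity of $w$.

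Call a $2\pi$-periodic matrix function $F(\theta)$ *covariant* if $t_k^\dagger F(\theta)t_k=F(\theta+\theta_k)$ for all $k$. Then $F_{kl}(\theta)$ equals $F_{k-l,0}(\theta+\theta_l)$ up to a constant phase. For covariant matrices and for sequences, respectively, set
$$\|F\|_\sigma=\sum_k(1+|k|)^\tau e^{\sigma|k|}\|F_{k0}\|_{C^2},\qquad |f|_\sigma=\sum_ke^{\sigma|k|}|f_k|.$$
Here $\|f\|_{C^2}=\sum_{|a|\le2}\sup|\partial^af|/a!$. The norm $\|\cdot\|_\sigma$ is submultiplicative and invariant under adjoints. Any matrix with entries bounded by $z_{k-l}$ has operator norm at most $|z|_\sigma$, both on $\ell^2$ and for the norms $|\cdot|_{\sigma'}$ with $0\le\sigma'\le\sigma$.

Call $F$ *admissible* if it is covariant and self-adjoint, and
$$JF(\theta)J=F(-\theta),\qquad \inf\operatorname{spec}F(0)=0.$$
Our reference matrix is
$$F^0(\theta)=\operatorname{diag}_k\,v(\theta+\theta_k),\qquad v=\frac{\Delta}{1+\Delta},\qquad \Delta(\theta)=\sum_{i=1}^p(2-2\cos\theta_i).$$

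Lemma 3 and the relation $Hw_h\to0$ show that $E=o(1)$. Since $H(\theta)\ge K_h$, for small $h$ we may define
$$M(\theta)=H(\theta)-E+SS^\dagger\ge g/2,\qquad F(\theta)=1-S^\dagger M(\theta)^{-1}S.\tag{12}$$

**Lemma 4.** *The matrix $F$ in (12) is admissible. For some fixed $0<\sigma\le1$, $\|F-F^0\|_\sigma\to0$ as $h\to0$.*

*Proof.* Both symmetries follow from (8). With $M=M(0)$,
$$H-E=M^{1/2}\big(1-M^{-1/2}SS^\dagger M^{-1/2}\big)M^{1/2}.$$
The left side is nonnegative and not invertible. Hence $\|M^{-1/2}S\|=1$, which gives $\inf\operatorname{spec}F(0)=0$.

For real $\theta$, we have $M(\theta)w_h=(1+\Delta(\theta))w_h+o(1)$. It follows that
$$F(\theta)\mathbf e_0\to v(\theta)\mathbf e_0.\tag{13}$$
We upgrade this convergence by proving a uniform analytic bound.

Fix $j\le2m$, and put $U_\xi=e^{\mathrm i\xi hX_j/2\pi}$ and $S_\xi=S[U_\xi w_h]$. For real $\xi$,
$$U_\xi S=S_\xi\operatorname{diag}(e^{\mathrm i\xi k_j}).\tag{14}$$
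Since $w_h$ has at most $1/h$ photons, expansion in ladder operators gives, for $h\le1$,
$$\|(1+\hat n)^N(hX_j)^lw_h\|\le C_NC^l(1+l)^{N+l/2}.$$
The exponential series for $U_\xi w_h$ is therefore uniformly tame for complex $|\xi|\le1$. So $S_\xi$ is holomorphic and uniformly bounded there.

Conjugation by $U_\xi$ multiplies $D(\gamma)$ by $e^{-\mathrm i\xi h\omega(\gamma,\beta_j)/2\pi}$. For the terms of $A$, this factor is $1+O(h^2|\xi|)$, which compensates the prefactor $h^{-2}$. Thus $A_\xi=U_\xi AU_\xi^\dagger$ extends holomorphically, with $\|A_\xi-A\|\le C|\xi|$.

The conjugate of $M(\theta)-P(A)$ likewise extends to a uniformly bounded holomorphic function $N_\xi(\theta)$ on $|\xi|,|\operatorname{Im}\theta|<1$. In it, the term $SS^\dagger$ becomes $S_\xi S_{\bar\xi}^\dagger$.

The polynomial $P+\mathrm i$ has no real roots. Factoring it shows that $\mathcal R_\xi=(P(A_\xi)+\mathrm i)^{-1}$ is holomorphic and uniformly bounded on a fixed disc around $\xi=0$. Now write
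$$M_\xi(\theta):=P(A_\xi)+N_\xi(\theta)=\mathcal R_\xi^{-1}\big[1+\mathcal R_\xi(N_\xi(\theta)-\mathrm i)\big].$$
For $\xi=0$ and real $\theta$, the bracket has the uniformly bounded inverse $1-M(\theta)^{-1}(N_0(\theta)-\mathrm i)$. Cauchy estimates and a Neumann series then show that $M_\xi(\theta)^{-1}$ is holomorphic and uniformly bounded for $|\xi|,|\operatorname{Im}\theta|\le2\sigma$, with $\sigma>0$ independent of $h$.

By (14) and analytic continuation,
$$e^{\mathrm i\xi k_j}F_{k0}(\theta)=\big\langle\mathbf e_k,\big(1-S_{\bar\xi}^\dagger M_\xi(\theta)^{-1}S_\xi\big)\mathbf e_0\big\rangle.$$
Choosing $j$ and $\xi=\pm2\mathrm i\sigma$ appropriately gives $|F_{k0}(\theta)|\le Ce^{-2\sigma|k|}$ on a fixed complex strip. By Vitali's theorem, each entry in (13) converges in $C^2$. Dominated convergence in $k$ completes the proof. ∎

#### 4. Localization at the spectral edge

Put $b_k=v(\theta_k)^{1/2}$ and $b=\operatorname{diag}(b_k)$, so that $F^0(0)=b^2$. We have $b_k\asymp\operatorname{dist}(\Xi k,\mathbb Z^p)$. In particular, $b_0=0$ and $b_{k-l}\le C\max(b_k,b_l)$. Condition (4) then gives
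$$b_k\ge c|k|^{-\tau}\quad(k\ne0),\qquad \min(b_k,b_l)\le C|k-l|^\tau b_kb_l\quad(k\ne l).\tag{15}$$

**Lemma 5.** *Fix $0<\sigma\le1$. There are $\eta_0,C>0$, independent of the phases $\chi$, with the following property. If $F$ is admissible and $\eta=\|F-F^0\|_\sigma\le\eta_0$, then there is a $\theta$-independent covariant matrix $B$, commuting with $J$, such that*
$$\|B-1\|_{\sigma/2}\le C\eta\le\tfrac12,\qquad F(0)B\mathbf e_0=0,\qquad B^\dagger F(0)B\ge\tfrac12b^2.$$

*Proof. Step 1: a decomposition.* Write $V=F-F^0$ and $F(0)\mathbf e_0=a\mathbf e_0+r$, where $a$ is real and $r_0=0$. By symmetry, $Jr=r$. Set $x=|r|_\sigma$.

For $j=k-l\ne0$, covariance and self-adjointness give
$$|V_{kl}(0)|=|V_{j0}(\theta_l)|=|V_{-j,0}(\theta_k)|.$$
Both $V_{j0}(0)$ and $V_{-j,0}(0)$ equal $r_j$. The mean value inequality and (15) therefore imply
$$|V_{kl}(0)|\le|r_j|+C\|V_{j0}\|_{C^2}\min(b_k,b_l)\le|r_j|+C|j|^\tau\|V_{j0}\|_{C^2}\,b_kb_l.$$
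On the diagonal, $V_{00}$ is an even function, so $|V_{kk}(0)-a|\le C\|V_{00}\|_{C^2}b_k^2$. Splitting each entry accordingly gives
$$F(0)=b(1+G)b+a+R,\tag{16}$$
where
$$|R_{kl}|\le|r_{k-l}|,\qquad |G_{kl}|\le C_1(1+|k-l|)^\tau\|V_{k-l,0}\|_{C^2},$$
and row $0$ and column $0$ of $G$ vanish. After averaging with adjoints and $J$-conjugates, we may take $G$ and $R$ self-adjoint and commuting with $J$. They need not be covariant.

Suppose that $C_1\|V\|_\sigma\le1/2$. Then $G$ has norm at most $1/2$ on $\ell^2$ and for all the norms $|\cdot|_{\sigma'}$ with $0\le\sigma'\le\sigma$. The operator $b(1+G)b$ is nonnegative and annihilates $\mathbf e_0$. Its spectral minimum is thus zero, as is that of $F(0)$. Hence (16) forces
$$|a|\le\|R\|\le x.\tag{17}$$

*Step 2: one correction.* Working on sequences that vanish at $0$, set
$$f=-b^{-1}(1+G)^{-1}b^{-1}r.$$
Let $\hat f$ be the matrix with columns $\hat f\mathbf e_l=t_lf$. It commutes with all $t_k$, and it commutes with $J$ because $Jf=f$. For $0<\delta<\sigma$, the bound (15) gives
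$$\|\hat f\|_{\sigma-\delta}\le C\delta^{-3\tau}x.\tag{18}$$
Each $b^{-1}$ costs one factor $\delta^{-\tau}$, and the polynomial weight in the norm costs the third.

If the right side of (18) is at most $1/2$, then $F^+=(1+\hat f)^\dagger F(1+\hat f)$ is admissible. Indeed, an invertible congruence preserves both nonnegativity and noninvertibility. By (16),
$$F^+(0)\mathbf e_0=(1+\hat f)^\dagger\big[a\mathbf e_0+(a+R)f\big].$$
Let $r^+$ be the part of this vector away from index $0$. Using (17) and (18), we obtain
$$|r^+|_{\sigma-\delta}\le C\delta^{-3\tau}x^2,\qquad \|F^+-F\|_{\sigma-\delta}\le C\delta^{-3\tau}x.\tag{19}$$

*Step 3: iteration.* Repeat Steps 1 and 2 with weights $\sigma_n=\sigma(1+2^{-n})/2$. Let $x_n$ be the size of the residual at stage $n$, and put $z_n=C_2\,8^{\tau n}x_n$. For a sufficiently large fixed $C_2$, (18) and (19) give
$$z_0\le C_2\eta,\qquad z_{n+1}\le z_n^2,\qquad \|\hat f_n\|_{\sigma_{n+1}}+\|F_{n+1}-F_n\|_{\sigma_{n+1}}\le z_n.$$
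For small $\eta_0$, induction shows that $\sum_nz_n\le2C_2\eta$ and that both smallness conditions hold at every stage.

The product $B=(1+\hat f_0)(1+\hat f_1)\cdots$ converges in $\|\cdot\|_{\sigma/2}$, with $\|B-1\|_{\sigma/2}\le C\eta$. The matrix $B^\dagger FB$ is admissible and has zero residual. Applying (16) and (17) to it gives $B^\dagger F(0)B=b(1+G)b$ with $\|G\|\le1/2$. The remaining assertions follow. ∎

#### 5. Proof of Proposition 1

Apply Lemma 5 to the matrix of Lemma 4. With $M=M(0)$, put $\psi'=M^{-1}SB\mathbf e_0$. Then
$$(H-E)\psi'=SF(0)B\mathbf e_0=0.$$
Since $B\to1$ and $M^{-1}w_h\to w$, we have $\psi'\to w$. Define $\psi_h=\psi'/\|\psi'\|$. It has the parity of $w$.

For real $\xi$, (14) gives
$$U_\xi\psi'=M_\xi(0)^{-1}S_\xi\operatorname{diag}(e^{\mathrm i\xi k_j})B\mathbf e_0.$$
This is differentiable at $\xi=0$, because $B\mathbf e_0$ decays exponentially. By Stone's theorem, $\psi_h$ lies in the domain of every $X_j$ with $j\le2m$. It therefore has finite energy.

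For any $\varphi\in\mathcal H$, set $y=B^{-1}S^\dagger\varphi$ and $\varphi_1=\varphi-M^{-1}SBy$. Completing the square and applying Lemma 5 gives
$$\langle\varphi,(H-E)\varphi\rangle=\langle\varphi_1,M\varphi_1\rangle+\langle By,F(0)By\rangle\ge\frac g2\|\varphi_1\|^2+c\sum_{k\ne0}|k|^{-2\tau}|y_k|^2.\tag{20}$$
Also, $\varphi-y_0\psi'=\varphi_1+M^{-1}SB(y-y_0\mathbf e_0)$, so
$$\|\varphi\|^2-|\langle\psi_h,\varphi\rangle|^2\le C\Big(\|\varphi_1\|^2+\sum_{k\ne0}|y_k|^2\Big).\tag{21}$$
Together, (20) and (21) show that $\ker(H-E)$ is spanned by $\psi_h$.

The relation $hX_jT_k=T_k(hX_j+2\pi k_j)$ gives
$$2\pi\operatorname{diag}(k_j)\,S^\dagger\varphi=S^\dagger hX_j\varphi-S[hX_jw_h]^\dagger\varphi.$$
Moreover, $\|B^{-1}\|_{\sigma/2}\le2$, so $B^{-1}$ is bounded on $\ell^2$ with weight $1+|k|$. Hence
$$\sum_k|k|^2|y_k|^2\le C\langle\varphi,(1+\hat n)\varphi\rangle.\tag{22}$$
Finally, $1\le u^\tau|k|^{-2\tau}+u^{-1}|k|^2$ for $k\ne0$. Inserting this in (21) and using (20) and (22) proves (7). ∎

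#### 6. Proof of Theorems 2 and 3

Fix a small $h$. Constants may now depend on it. The operator $H$ is a finite combination of displacements, is self-adjoint, and commutes with $\Pi$. It can therefore be written as
$$H=c_0+\sum_{\alpha\in\Gamma\setminus\{0\}}c_\alpha\cos X_{2\alpha},\qquad c_\alpha\in\mathbb R.$$
Here $\Gamma$ contains the origin and one point for each pair of opposite displacements.

Let $\pm$ be the parity of $\psi_h$, and let $\upsilon$ be the weight of a state $\rho$ in the opposite parity sector. By Cauchy–Schwarz, $|\operatorname{tr}(\rho D(2\alpha)(1\mp\Pi))|\le2\sqrt\upsilon$. Taking real parts and summing gives
$$\operatorname{tr}(\rho(H-E))\le C\Big(\sqrt\upsilon+\max_{\alpha\in\Gamma}\big|\operatorname{tr}(\rho\Pi_\alpha)-\langle\psi_h|\Pi_\alpha|\psi_h\rangle\big|\Big).\tag{23}$$
If $\rho$ and $\psi_h$ have the same Wigner values on $\Gamma$, the right side vanishes. Simplicity of $E$ then gives $\rho=|\psi_h\rangle\langle\psi_h|$. Thus $\Gamma$ determines $\psi_h$, with no energy assumption.

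For certification, take $\lceil C'\eta^{-2}\rceil$ shots at each point. Accept if every shot at the origin has the parity of $\psi_h$ and every other empirical mean is within $\eta$ of its target value. For large $C'$, Hoeffding's inequality shows that $\psi_h$ is accepted with probability at least $2/3$.

If some parity expectation is wrong by more than $2\eta$, the same inequality bounds the acceptance probability by $1/3$. If $\upsilon>\eta^2$, the acceptance probability is at most $e^{-C'}\le1/3$. Every other state with $\operatorname{tr}(\rho\hat n)\le\bar n$ satisfies, by (7) and (23),
$$1-\langle\psi_h|\rho|\psi_h\rangle\le C(u^\tau\eta+\bar n/u),$$
where we may take $C\ge1$. Choosing $u=3C\bar n/\epsilon$ and $\eta=\epsilon/(3Cu^\tau)$ makes this less than $\epsilon$. The protocol is therefore valid, and it uses $O(\epsilon^{-2}(\bar n/\epsilon)^{2\tau})$ shots.

*Proof of Theorem 2.* Take $P(t)=t$ and $Y=0$. Then $K=\hat q$ has a simple Gaussian ground state, and $\Gamma=\Gamma_h$. ∎

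*Proof of Theorem 3.* Take $\beta_1=1/2$ and $\beta_2=\mathrm i/2$, so that $\hat q=\hat n+1/2$. Choose $\Xi$ with $\tau=2/p$. Let $\mathcal I$ be the Fock support of $\phi$, and let $Q$ be the projection onto its span.

The operators $Q\cos(X_\gamma)Q$ span the Hermitian operators on the range of $Q$. Indeed, a Hermitian operator $Z$ on this range commutes with $\Pi$, so $\operatorname{tr}(ZD(\gamma))=\operatorname{tr}(Z\cos X_\gamma)$. If these traces all vanish, then $Z=0$. We can therefore choose $Y$, consisting of a constant and at most $s^2-1$ cosines, with $QYQ=Q-|\phi\rangle\langle\phi|$.

Set $P(t)=L\prod_{n\in\mathcal I}(t-n-\frac12)^2$. Then $P(\hat q)$ vanishes on the range of $Q$ and is at least $L$ on its complement. For $0<\delta'<1$ and $L\ge1+\|Y\|+\|Y\|^2/\delta'$, Cauchy–Schwarz gives
$$K\ge1-|\phi\rangle\langle\phi|-\delta',\qquad \langle\phi|K|\phi\rangle=0.$$
By the min–max principle, the lowest eigenvalue of $K$ is simple, and its eigenvector obeys $1-|\langle\phi,w\rangle|^2\le\delta'$. Taking $\delta'$ and then $h$ small gives $\|\psi_h-\phi\|\le\delta$ after a choice of phase.

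It remains to count points. The operator $P(A)$ involves displacements $h(k_1\beta_1+k_2\beta_2)$ with $|k_1|+|k_2|\le2s$. The nonzero ones form $4s^2+2s$ opposite pairs. Adding $s^2-1$ points for $Y_h$, the $p$ Diophantine points and the origin gives at most $5s^2+2s+p$. ∎

## References

[1] L. G. Lutterbach and L. Davidovich, Phys. Rev. Lett. **78**, 2547 (1997).

[2] X. Tang, Y.-H. Lin, Y. Zhu, T. Xiao, Y. Du, G. Chiribella, Q. He and Y.-D. Wu, *Learning to reconstruct Wigner functions in phase space*, arXiv:2607.06232.

[3] O. Fawzi, A. Oufkir and R. Salzmann, *Optimal fidelity estimation from binary measurements for discrete and continuous variable systems*, arXiv:2409.04189.

[4] J. Xu, *Measurement limits and a Segal–Bargmann framework for bosonic state tomography*, arXiv:2612.33396.

[5] W. M. Schmidt, *Badly approximable systems of linear forms*, J. Number Theory **1**, 139 (1969).

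[6] J. Chen *et al.*, *Uniqueness of quantum states compatible with given measurement results*, Phys. Rev. A **88**, 012109 (2013).

[7] L. Aolita, C. Gogolin, M. Kliesch and J. Eisert, *Reliable quantum certification for photonic quantum technologies*, arXiv:1407.4817.

[8] O. Hahn *et al.*, *Witnessing and quantifying stellar rank with the Wigner function*, arXiv:2610.40827.

[9] C. Heil, J. Ramanathan and P. Topiwala, Proc. Amer. Math. Soc. **124**, 2787 (1996).

[10] P. A. Linnell, Proc. Amer. Math. Soc. **127**, 3269 (1999).

[11] M. Faulhuber, P. Petersen, J. T. van Velthoven and F. Voigtlaender, *Linear dependence of time-frequency shifts of a Schwartz function*, arXiv:2608.05044.

[12] V. Oussa, *An intrinsically subcritical four-point counterexample*, arXiv:2608.07604.

[13] X. Dai, W. Deng, Y. Shi, T. Wu and Y. Yang, *The minimum cardinality of a dependent finite Gabor system is four*, arXiv:2608.08190.

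[14] B. Helffer and J. Sjöstrand, *Analyse semi-classique pour l'équation de Harper*, Mém. Soc. Math. France **34** (1988).

[15] J. M. Combes and L. Thomas, Commun. Math. Phys. **34**, 251 (1973).

[16] S. M. Kozlov, *Ground states of quasiperiodic operators*, Dokl. Akad. Nauk SSSR **271**, 532 (1983).

[17] L. H. Eliasson, Commun. Math. Phys. **146**, 447 (1992).

[18] V. A. Chulaevsky and E. I. Dinaburg, Commun. Math. Phys. **153**, 559 (1993).
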